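# Combinatorial Cuts for Routing with Strictly Isotone Metrics: No Decidable List Is Complete

Claude

*Autonomous unpublished manuscript*

Keywords: IP networks, shortest-path routing, valid inequalities, routing algebra, undecidability

## Abstract

The transit, split and cycle inequalities of shortest-path routing are proved by exchanging subpaths. They therefore hold for every strictly isotone metric, that is, for positive link weights in any totally ordered cancellative monoid, commutative or not. We ask whether this list of cuts can be extended to an exact description of the routings that such metrics generate, and show that no decidable extension exists. Recognizing these routings is undecidable on complete networks and NEXP-complete on acyclic networks, even for single-path routings that satisfy all three families of inequalities. The problem on complete networks remains undecidable when path comparisons are required to be computable. Moreover, there is a routing that is generated by a strictly isotone metric, but by none whose comparisons are computable.

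## 1 Introduction

A link-state protocol sends packets along best paths, and the routing metric decides which paths are best. In OSPF the weight of a path is a sum of positive numbers, but path computation and hop-by-hop forwarding need much less. Sobrinho [2] showed that they work with general totally ordered weights, provided that prolonging two paths by a common link does not change their order. Such a metric is called strictly isotone. It need not be commutative.

Tomaszewski et al. [1] use two kinds of cuts to exclude routings that OSPF cannot generate. Cuts of the first kind come from linear programming duality. Those of the second kind, named transit, split and cycle, are combinatorial. Their proofs only replace one subpath by another, so they hold for every strictly isotone metric. Conditions of this kind are known to be insufficient for real weights [3], [4], [5], [6], and finding a smallest conflict is NP-hard [7]. These results, however, concern sums of numbers. They leave open a question about the combinatorial cuts themselves: *can the three families be extended to a list that describes exactly the routings generated by strictly isotone metrics?*

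We show that they cannot. The routings of real weights are recognized by a linear program, and those satisfying the three families by shortest-path computations. The routings of strictly isotone metrics lie between these two sets. Recognizing them is undecidable on complete networks and NEXP-complete on acyclic ones, even for single-path routings that satisfy the three families. Thus already on acyclic networks no complete list can be separated in polynomial time. This conclusion needs no complexity assumption.

We know of no earlier work on this inverse problem for general metrics. The closest results are algebraic. Zantema [8] proved that it is undecidable whether a term rewriting system is compatible with a monotone well-founded total order. Bludov and Glass [9] constructed a finitely presented orderable group with an undecidable word problem. Our main reduction uses neither result: it works with words and strict inequalities only, and it also yields the exact complexity of the acyclic case. It does use two standard ideas, reduction from tilings [12] and the expression of logical constraints by the acyclicity of an order, as in [10].

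We first formulate the routing model (Section 2) and give conditions for feasibility (Section 3). Then we show that routing vectors can express arbitrary strict comparisons of walks with distinct last links (Section 4), and that such comparisons can express tilings (Section 5). The main results follow (Section 6).

## 2 Routing model formulation

A network is a directed graph \(G=(\mathcal V,\mathcal E)\) without loops or parallel links. Link \(e\) leads from \(a(e)\) to \(b(e)\). Walks may repeat nodes, and paths may not.

For a binary vector \(u=(u_{et}:e\in\mathcal E,\ t\in\mathcal V)\), call \(e\) *active* for \(t\) if \(u_{et}=1\). We call \(u\) a *routing vector* if, for every \(t\):

- no link leaving \(t\) is active for \(t\);
- every link active for \(t\) ends at a node from which \(t\) is reachable;
- every node \(s\ne t\) from which \(t\) is reachable has an outgoing link active for \(t\).

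The vector is *single-path* if this outgoing link is always unique. A *route* is a path to \(t\) whose links are all active for \(t\).

A *metric* is a monoid \(M\), with identity \(\mathbf 1\) and a total order, such that
\[
p<q\quad\Longrightarrow\quad rp<rq\ \text{ and }\ pr<qr \qquad (p,q,r\in M).
\]
Common factors on either side can therefore be cancelled. A lexicographic product of metrics is a metric. For a noncommutative example, give a path the pair \((p,q)\), where \(1/p\) is its delivery probability and \(q\) is the expected number of transmissions when lost packets are resent from the source. These pairs multiply by \((p,q)(p',q')=(pp',qp'+q')\) and can be ordered lexicographically.

A *weight system* assigns to every link an element \(w_e>\mathbf 1\) of a metric. The weight of a walk, or of any word over \(\mathcal E\), is the product of its link weights. The system is *computable* if an algorithm can compare the weights of any two words.

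Deleting a closed subwalk decreases the weight. Hence best (lightest) walks exist between reachable pairs, they are paths, and their subpaths are best. The system *generates* the vector \(u\) in which \(e\) is active for \(t\) if, and only if, \(e\) begins a best path from \(a(e)\) to \(t\). The routes of \(u\) are then exactly the best paths. We write \(\mathcal A\) for the set of routing vectors generated by some weight system in some metric, and \(\mathcal U\) for those generated in \((\mathbb R,+)\).

As in [1], we consider cuts of the form
\[
\sum_{(e,v)\in\mathcal I^1}(1-u_{ev})+\sum_{(e,v)\in\mathcal I^0}u_{ev}\ge1. \tag{1}
\]
Let \(P\) be a path from \(s\) to \(t\) with first link \(e\), let \(g\) be a link leaving \(s\), let \(Q\) be a directed cycle, and let \(v\in\mathcal V\). The transit, split and cycle inequalities are, respectively,
\[
\sum_{f\in P}(1-u_{fv})+u_{et}\ge1,\qquad
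\sum_{f\in P}(1-u_{fv})+(1-u_{gt})+u_{gv}\ge1,\qquad
\sum_{f\in Q}(1-u_{fv})\ge1 .
\]
Let \(\mathcal C\) be the set of routing vectors satisfying all of them. A single-path vector belongs to \(\mathcal C\) if every reachable pair has a route and every subpath of a route is a route.

**Proposition 2.1.** *We have \(\mathcal U\subseteq\mathcal A\subseteq\mathcal C\). Commutative metrics generate only vectors of \(\mathcal U\).*

**Proof.** Let \(u\in\mathcal A\). The weight of a best path to \(v\) strictly decreases along every link active for \(v\), which gives the cycle inequalities. Suppose that all links of \(P\) are active for \(v\). Then \(P\) is the beginning of a best path to \(v\). So \(P\) is best, and it can be replaced there by any other best path from \(s\) to \(t\). This gives the transit and split inequalities.

Next, generating a given \(u\) amounts to finitely many equations and strict inequalities between weights of paths, including \(w_e>\mathbf 1\). Suppose they have no real solution. By Motzkin's transposition theorem, some integer combination of them is a strict inequality containing each link equally often on both sides. In a commutative metric the same combination reads \(p<p\). □

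The second inclusion is strict. Take the links \((s,x_i)\), \((x_i,y_j)\), \((y_j,t)\) for \(i,j\in\{1,2\}\), and the link \((s,t)\). Choose the routes \(sx_1y_1\), \(sx_2y_2\), \(x_2y_1t\) and \(x_1y_2t\), and route all other reachable pairs directly. This vector is in \(\mathcal C\), but a weight system generating it would give
\[
w(sx_1y_1t)<w(sx_2y_1t)<w(sx_2y_2t)<w(sx_1y_2t)<w(sx_1y_1t).
\]
So the list of cuts has to be extended, and the question is whether the extension can be finished.

## 3 Routing feasibility

Let \(D\) be a directed graph, now with loops and parallel links allowed. Two walks are *parallel* if they have the same first node and the same last node. A *ranking* gives a total preorder \(\preceq\) on each class of parallel nonempty walks, such that
\[
P\preceq Q\iff eP\preceq eQ,\qquad P\preceq Q\iff Pe\preceq Qe \tag{2}
\]
whenever the prolonged walks are defined. The ranking is *graded* if there are positive integer link lengths \(\ell_e\) such that \(\ell(P)<\ell(Q)\) implies \(P\prec Q\) for parallel walks.

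A metric must also compare words that are not walks. The following lemma shows that, for graded rankings, this is no obstacle.

**Lemma 3.1.** *Every graded ranking is induced by a weight system. If the ranking is computable, the system can be chosen computable.*

**Proof.** Let \(F\) be the free group on a symbol \(z\) and symbols \(x_v\), one for each node. Give \(F\) the Magnus order, which is total, computable and invariant under multiplication on both sides [11]. Define a homomorphism from words over the links to \(F\) by
\[
\Phi(e)=x_{a(e)}^{-1}\,z^{\ell_e}\,x_{b(e)}.
\]
A nonempty word \(W\) factors uniquely into maximal walks \(P_1\cdots P_k\). If \(P_i\) leads from \(s_i\) to \(t_i\), then
\[
\Phi(W)=x_{s_1}^{-1}z^{\ell(P_1)}x_{t_1}\cdots x_{s_k}^{-1}z^{\ell(P_k)}x_{t_k}.
\]
This expression is reduced, because \(\ell(P_i)>0\) and \(t_i\ne s_{i+1}\). Hence two words with the same image have equally many factors, and corresponding factors are parallel.

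Compare words first by \(\ell\), then by \(\Phi\), and then lexicographically by the ranks of their factors. Multiply two words by the same link on the same side. The first two comparisons are unchanged. If both are ties, the link either becomes a new factor in both words or prolongs the same end factor in both. By (2), the third comparison is unchanged too.

Equivalence of words is thus a congruence, and the quotient is a metric in which every link exceeds \(\mathbf 1\). Parallel walks with equal \(\ell\) have equal \(\Phi\), so the metric agrees with the ranking. □

If \(D\) is acyclic, every ranking is graded: take \(\ell_e=h(b(e))-h(a(e))\) for a topological numbering \(h\).

**Remark 3.1.** In an acyclic network with no path of three links, condition (2) is vacuous. Ranking routes above all other paths shows that every routing vector is in \(\mathcal A\). For example, connect sources \(s_1,s_2\) through nodes \(x_1,x_2\) to destinations \(t_1,t_2\), and route from \(s_i\) to \(t_j\) through \(x_1\) if \(i=j\) and through \(x_2\) otherwise. Adding the four resulting strict inequalities shows that this vector is not in \(\mathcal U\).

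**Proposition 3.2.** *The pairs \((G,u)\) with \(u\notin\mathcal A\) form a recursively enumerable set. For acyclic networks, testing \(u\in\mathcal A\) is in NEXP.*

**Proof.** Introduce a propositional variable \([W\le W']\) for each pair of words over \(\mathcal E\). Write down the formulas expressing totality, transitivity, invariance under multiplication by a link on either side, and positivity of links. Add finitely many formulas stating that \(u\) marks the first links of best paths. This recursive set of formulas is satisfiable if, and only if, \(u\in\mathcal A\). By compactness, an unsatisfiable set has a finite unsatisfiable subset, which can be found by enumeration.

An acyclic network has at most exponentially many walks. We guess a ranking and check that its best paths are the routes of \(u\). Lemma 3.1 shows that this test is exact. □

## 4 Comparison systems

A *comparison system* is a directed graph \(D\) with a finite list of requirements \(P\succ Q\), where \(P\) and \(Q\) are parallel nonempty walks with different last links. A *solution* is a weight system on \(D\) with \(w(P)>w(Q)\) for every requirement.

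A routing vector speaks only about best paths, and it must specify them for all reachable pairs. Still, it can express any comparison system.

**Proposition 4.1.** *From a comparison system one can construct, in polynomial time, a network \(G\) and a single-path vector \(u\in\mathcal C\) such that \(u\in\mathcal A\) if, and only if, the system has a solution. The same equivalence holds with computable weight systems on both sides. If \(D\) is acyclic, so is \(G\).*

**Proof.** *The network.* Subdivide each link \(e\) of \(D\) by a midpoint \(p_e\) into a first half \(e'\) and a second half \(e''\). For distinct nodes \(s,t\) of \(D\) with \(t\) reachable from \(s\), add a *shortcut* \((s,t)\). Call the resulting network the *core*.

For each requirement \(P\succ Q\), regard \(P\) and \(Q\) as walks of half-links. On new nodes, add two paths \(N^P\) and \(N^Q\) that copy these walks link by link. They share their first node \(y_0\) and their last node \(y_*\), and are otherwise disjoint. Let \(\pi\) map each new node and link to the one it copies, and fix the core. For each new node \(y\), add a *rung* \(\rho_y=(\pi(y),y)\). No link leads from a new node back to the core, so acyclicity is preserved.

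*The vector.* Given any weight system \(w\) on \(D\), in a metric \(M\), define weights on \(G\) in the lexicographic product \(M\times\mathbb Z^3\), with these coordinates:

1. \(w_e\) on \(e'\) and on its copies, and \(\mathbf 1\) elsewhere;
2. \(1\) on every link;
3. \(-1\) on the links of the paths \(N^P\), \(+1\) on those of the paths \(N^Q\), and \(0\) elsewhere;
4. \(2^i\) on the \(i\)-th link of \(G\).

The last coordinate makes best paths unique. We claim that they do not depend on \(M\) or \(w\), except for the pairs \((y_0,y_*)\).

From a new node, all other pairs are joined by at most one path. Consider a walk from a core node \(s\) to a node \(y\). Erasing its rung, if any, and applying \(\pi\) gives a core walk from \(s\) to \(\pi(y)\) with the same first coordinate. There are two cases.

- If \(\pi(y)=p_e\ne s\), this core walk ends with \(e'\). The first coordinate is minimal exactly when no other first half is traversed, and the shortcuts make this possible.
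- Otherwise, the shortcuts allow all first halves to be avoided. The first coordinate is minimal exactly when they are avoided.

Neither description involves \(w\), and neither do the remaining coordinates. This proves the claim.

Let \(u\) use these best paths, and let it use \(N^Q\) from \(y_0\) to \(y_*\). It can be computed by taking \(M=\mathbb Z\) and \(w_e=1\). By the second case, no route from the core to \(y_*\) passes through \(y_0\). Hence the routes are closed under taking subpaths, and \(u\in\mathcal C\).

*Equivalence.* If \(w\) is a solution, the weights above prefer \(N^Q\) to \(N^P\), so they generate \(u\).

Conversely, let \(\hat w\) generate \(u\). Consider a link \(g=(y,y')\) of \(N^P\) or \(N^Q\). There is no link from \(\pi(y)\) to \(y'\), and there are exactly two paths of two links, namely \(\rho_yg\) and \(\pi(g)\rho_{y'}\). For \(y'=y_*\) this uses the assumption that \(P\) and \(Q\) have different last links.

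Both paths minimize the first two coordinates. By the third, the route is \(\rho_yg\) if \(g\) lies on \(N^P\), and \(\pi(g)\rho_{y'}\) if \(g\) lies on \(N^Q\). Under \(\hat w\) the other path is strictly heavier. Applying these inequalities link by link gives
\[
\hat w(P\rho_{y_*})>\hat w(\rho_{y_0}N^P)>\hat w(\rho_{y_0}N^Q)>\hat w(Q\rho_{y_*}).
\]
After cancelling the last rung, we see that \(w_e=\hat w_{e'}\hat w_{e''}\) is a solution. Both constructions of weights preserve computability. □

**Lemma 4.2.** *The network in Proposition 4.1 can instead be chosen complete, that is, with a link for every ordered pair of distinct nodes.*

**Proof.** Add all missing links. Keep the existing routes, and route each previously unreachable pair over its new direct link. The routes remain closed under taking subpaths.

A weight system generating the new vector restricts to one generating the old vector. Conversely, let \(w\) generate the old vector in \(M\). In \(\mathbb Z\times M\), give old links the weights \((0,w_e)\) and new links the weight \((1,\mathbf 1)\). These weights generate the new vector. □

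## 5 Tilings

A tiling instance consists of a finite set \(\Theta\) of at least two tiles, relations \(H_1,H_2\subseteq\Theta^2\), and a corner tile \(\tau_0\). Put \(\mathbf e_1=(1,0)\) and \(\mathbf e_2=(0,1)\). A *tiling* of \(X\subseteq\mathbb N^2\) is a map \(\tau:X\to\Theta\) with \(\tau(0)=\tau_0\) such that \((\tau(x),\tau(x+\mathbf e_i))\in H_i\) whenever both points lie in \(X\).

We use the *quadrant* \(X=\mathbb N^2\) and the *square* \(X=\{0,\dots,2^n-1\}^2\), with \(n\) given in unary. The usual simulation of Turing machines by tiles [12], [13] gives the following facts.

**(F1)** From a machine one can compute an instance that tiles the quadrant if, and only if, the machine never halts. In that case it has a computable tiling.

**(F2)** Some instance tiles the quadrant but has no computable tiling. This is Hanf's argument [14]. Let the bottom row carry arbitrary read-only bits, and simulate a machine that halts exactly when these bits fail to separate two fixed recursively inseparable, recursively enumerable sets.

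**(F3)** Deciding whether an instance tiles the square is NEXP-complete.

We now translate an instance into a comparison system.

**Clauses.** For each tile \(\theta\), introduce predicates \(\alpha_\theta,\alpha'_\theta:X\to\{0,1\}\). Require \(\alpha_{\tau_0}(0)=1\), and require the following clauses at every \(x\) for which their arguments lie in \(X\):
\[
\bigvee_{\theta\in\Theta}\alpha_\theta(x),\qquad
\neg\alpha_\theta(x)\vee\alpha'_\theta(x),\qquad
\neg\alpha_\theta(x)\vee\neg\alpha'_{\theta'}(x+\mathbf e_i)\quad\text{for }(\theta,\theta')\notin H_i. \tag{3}
\]
The indicator functions of a tiling satisfy these conditions. Conversely, given such predicates, we obtain a tiling by choosing at each \(x\) a tile \(\theta\) with \(\alpha_\theta(x)=1\), and choosing \(\tau_0\) at the corner.

We write a generic clause as a disjunction of \(k\ge2\) literals \(\alpha_j(x+d_j)=\sigma_j\), with \(\sigma_j\in\{0,1\}\). Its predicates are distinct and \(d_1=0\). Either all offsets \(d_j\) vanish, or \(k=2\) and \(d_2\in\{\mathbf e_1,\mathbf e_2\}\).

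**The track.** The track \(T\) is a directed graph with a start, an end and link labels \(\lambda\in\mathbb Z^2\). The label of a walk is the sum of its link labels.

- For the quadrant, \(T\) is a single node with loops \(c_1,c_2\) labelled \(\mathbf e_1,\mathbf e_2\). Put \(\omega(x)=c_1^{x_1}c_2^{x_2}\).
- For the square, \(T\) is a chain of \(2n\) pairs of parallel links. One link of each pair is labelled \(0\). The others are labelled, in order, \(\mathbf e_1,2\mathbf e_1,\dots,2^{n-1}\mathbf e_1,\mathbf e_2,\dots,2^{n-1}\mathbf e_2\). Let \(\omega(x)\) be the walk that spells the binary digits of \(x\).

In both cases \(\omega(x)\) has label \(x\), and every walk from the start to the end has its label in \(X\).

**Templates.** A template of a clause is a directed graph \(J\), with start \(y_0\) and end \(y_1\), together with maps \(\phi_1,\dots,\phi_k\). Each map takes nodes of \(J\) to nodes of \(T\), preserving the start and the end, and takes links to walks between the corresponding nodes.

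If all offsets vanish, there is one template, \(J=T\), with identity maps. Otherwise \(J\) is \(T\) modified by one special link \(g^*\), and both maps are the identity on the other links.

- For the quadrant there is one template. If \(d_2=\mathbf e_1\), then \(g^*\) leads from a new start to the node of \(T\). If \(d_2=\mathbf e_2\), it leads from that node to a new end. The walk \(\phi_1(g^*)\) is empty, and \(\phi_2(g^*)=c_i\), where \(d_2=\mathbf e_i\).
- For the square and \(d_2=\mathbf e_i\), there is a template for each \(l=1,\dots,n\). Link \(g^*\) replaces the part of \(T\) holding the \(l\) lowest digits of coordinate \(i\). Reading from the lowest digit, \(\phi_1(g^*)\) spells \(1\cdots10\) and \(\phi_2(g^*)\) spells \(0\cdots01\).

Label each link \(g\) of \(J\) by \(\lambda(g)=\lambda(\phi_1(g))\). Put \(\delta_j(y)=d_j\) if node \(y\) lies after a special link, and \(\delta_j(y)=0\) otherwise. The definitions give three properties.

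**(P1)** \(\lambda(\phi_j(g))=\lambda(g)+\delta_j(b(g))-\delta_j(a(g))\), with \(\delta_j(y_0)=0\) and \(\delta_j(y_1)=d_j\).

**(P2)** If all \(x+d_j\) lie in \(X\), some template of the clause has a walk \(R\) from \(y_0\) to \(y_1\) with \(\phi_j(R)=\omega(x+d_j)\) for all \(j\).

**(P3)** Parallel walks of \(J\) with equal labels have equally many links.

**The graph \(D\).** Take a root \(r\). For each predicate \(\alpha\), take a node \(m_\alpha\) and two copies \(T^{\alpha,0},T^{\alpha,1}\) of the track. Each copy has an *entry* link from \(r\) to its start and an *exit* link from its end to \(m_\alpha\). Let \(W^{\alpha,\sigma}(x)\) be the walk from \(r\) to \(m_\alpha\) that follows \(\omega(x)\) in \(T^{\alpha,\sigma}\). The value \(\alpha(x)\) will record which of these two walks is better.

For each clause and each of its templates \(J\), add the following, with indices taken modulo \(k\):

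- a sink \(z\) and links \((m_{\alpha_j},z)\) for \(j=1,\dots,k\);
- copies \(J_1,\dots,J_k\) of \(J\), each with a link from its end to \(z\);
- for each node \(y\) of \(J_j\), two *cross links* entering \(y\): a link \(\beta_y\) from the node \(\phi_j(y)\) of \(B_j\), and a link \(\gamma_y\) from the node \(\phi_{j+1}(y)\) of \(A_{j+1}\).

Here \(A_j=T^{\alpha_j,\sigma_j}\) and \(B_j=T^{\alpha_j,1-\sigma_j}\). These \(2k\) tracks are distinct.

**The requirements.** Fix \(j\). Let \(\iota_B,\iota_A\) be the entry links of \(B_j,A_{j+1}\). Let \(o_B,o_A\) be the two-link walks from the ends of these tracks to \(z\) through \(m_{\alpha_j}\) and \(m_{\alpha_{j+1}}\), respectively. Let \(o_J\) be the link from \(J_j\) to \(z\). For every link \(g\) of \(J_j\), with \(\phi_j(g)\) read in \(B_j\) and \(\phi_{j+1}(g)\) in \(A_{j+1}\), require
\[
\begin{aligned}
o_B&\succ\beta_{y_1}o_J, &&\text{(4a)}\\
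\phi_j(g)\,\beta_{b(g)}&\succ\beta_{a(g)}\,g, &&\text{(4b)}\\
\iota_B\,\beta_{y_0}&\succ\iota_A\,\gamma_{y_0}, &&\text{(4c)}\\
\gamma_{a(g)}\,g&\succ\phi_{j+1}(g)\,\gamma_{b(g)}, &&\text{(4d)}\\
\gamma_{y_1}o_J&\succ o_A. &&\text{(4e)}
\end{aligned}
\]
Finally, for \(\alpha=\alpha_{\tau_0}\), require
\[
W^{\alpha,0}(0)\succ W^{\alpha,1}(0). \tag{5}
\]
The two sides of each requirement have different last links. The system is constructed in polynomial time. The only directed cycles of \(D\) are loops, and for the square there are none.

**Lemma 5.1.** *If the system has a solution, then \(X\) has a tiling. A computable solution gives a computable tiling.*

**Proof.** Put \(\alpha(x)=1\) if \(w(W^{\alpha,1}(x))<w(W^{\alpha,0}(x))\), and \(\alpha(x)=0\) otherwise. The corner condition follows from (5).

Suppose that a clause fails at \(x\). Choose a template and a walk \(R\) by (P2). Let \(p_j\) and \(q_j\) be the weights of the walks from \(r\) to \(z\) that follow \(\omega(x+d_j)\) in \(A_j\) and \(B_j\), respectively, and pass through \(m_{\alpha_j}\). Since literal \(j\) is false, \(p_j\ge q_j\).

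On the other hand, (4a)–(4e), applied in this order, give
\[
\begin{aligned}
q_j=w(\iota_B\phi_j(R)o_B)
&>w(\iota_B\phi_j(R)\beta_{y_1}o_J)
\ge w(\iota_B\beta_{y_0}Ro_J)\\
&>w(\iota_A\gamma_{y_0}Ro_J)
\ge w(\iota_A\phi_{j+1}(R)\gamma_{y_1}o_J)\\
&>w(\iota_A\phi_{j+1}(R)o_A)=p_{j+1}.
\end{aligned}
\]
Hence \(p_1>p_2>\dots>p_k>p_1\), which is impossible. So the predicates satisfy (3), and they are computable if \(w\) is. □

For the converse we must rank all walks of \(D\), including those that play no role in the preceding proof.

**Lemma 5.2.** *If \(X\) has a tiling, then the system has a solution. A computable tiling gives a computable solution.*

**Proof.** Fix predicates satisfying (3) and the corner condition. Extend the labels to \(D\) by
\[
\lambda(\beta_y)=-\delta_j(y),\qquad \lambda(\gamma_y)=-\delta_{j+1}(y)\quad(y\in J_j),\qquad \lambda(m_{\alpha_j},z)=-d_j,
\]
and label the remaining new links \(0\). By (P1), the two sides of every requirement have equal labels. We compare parallel walks by three criteria, in lexicographic order.

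*First criterion: the label.* Labels are ordered by \(\lambda_1+\lambda_2\), and then by \(\lambda_1\).

*Second criterion: the track.* This applies only to walks from \(r\) with equal labels and different entry links. Their common last node is some \(m_\alpha\), a node of some \(J_j\), or a sink.

- At \(m_\alpha\), with label \(x\), the track \(T^{\alpha,\alpha(x)}\) is better.
- At a node of \(J_j\), the track \(A_{j+1}\) is better than \(B_j\).
- At a sink \(z\), with label \(x\), fix a linear order of the \(2k\) tracks with two properties. First, \(A_{j+1}\) is better than \(B_j\) for every \(j\). Second, whenever \(x+d_j\in X\), the track \(A_j\) is better than \(B_j\) if literal \(j\) is true at \(x\), and worse if it is false.

The order at \(z\) exists. Indeed, its conditions orient some edges of the cycle \(A_1B_1A_2B_2\cdots A_kB_k\). They could form a directed cycle only if all \(x+d_j\) lay in \(X\) and all literals were false.

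*Third criterion: the tilt.* A walk contains at most one cross link. If it contains none, its tilt is \(0\). Otherwise let \(\nu\) be one plus the number of its links inside the template copy. The tilt is \(-\nu\) if the cross link is a \(\beta\)-link, and \(+\nu\) if it is a \(\gamma\)-link. Smaller tilt is better.

We verify (2). Prolongation preserves the first criterion, so consider two distinct parallel walks with equal labels. They cannot start at a node \(m_\alpha\) or a sink, and three cases remain.

1. *They start in a template copy.* They are tied, and by (P3) they have equally many template links. Hence they remain tied after any prolongation, including one by a cross link on the left.

2. *They start in a track, or at \(r\) with the same entry link.* The tilt decides, and prolongation on the left does not change it. For prolongation on the right, suppose first that the walks end in the track or at \(m_\alpha\). Their tilts are then equal before and after. If they end in some \(J_j\), they contain cross links of the same kind, because \(B_j\ne A_{j+1}\). Their tilts therefore change by the same amount. Walks ending at a sink cannot be prolonged on the right.

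3. *They start at \(r\) with different entry links.* The second criterion decides, and only prolongation on the right is possible. The preference within \(J_j\) is constant and is inherited by \(z\). The link \((m_{\alpha_j},z)\) changes label \(x+d_j\) to \(x\), and the order at \(z\) was chosen to agree with the preference at \(m_{\alpha_j}\).

Thus we have a ranking. It is graded by
\[
\ell_e=\lambda_1(e)+\lambda_2(e)+K\bigl(h(b(e))-h(a(e))\bigr),
\]
where \(h\) is a topological numbering of \(D\) with its loops removed, and \(K\) is a large integer. Every loop has \(\ell_e=1\).

Requirements (4c) and (5) hold by the second criterion. The tilts in (4a), (4b), (4d) and (4e) compare as \(0>-1\), \(-1>-2\), \(2>1\) and \(1>0\), respectively. Lemma 3.1 now gives a solution. If the predicates are computable, choosing the first suitable order at each sink makes the ranking computable. □

## 6 Combinatorial cuts

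We can now determine the complexity of the set \(\mathcal A\).

**Proposition 6.1.** *Deciding whether a routing vector belongs to \(\mathcal A\) is*

*(a) undecidable, and complete for the class of co-recursively enumerable sets, even on complete networks;*

*(b) NEXP-complete on acyclic networks.*

*Both statements hold for single-path vectors satisfying all transit, split and cycle inequalities.*

**Proof.** The upper bounds are Proposition 3.2. By Lemmas 5.1 and 5.2 and Proposition 4.1, a tiling instance can be transformed in polynomial time into a single-path vector \(u\in\mathcal C\) that belongs to \(\mathcal A\) exactly when a tiling exists. For (a), use the quadrant, (F1) and Lemma 4.2. For (b), use the square and (F3); the network is then acyclic. □

A router can only use a metric that it is able to evaluate. This restriction changes the set of routings, but it does not restore decidability.

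**Proposition 6.2.** *On complete networks, it is undecidable whether a single-path vector in \(\mathcal C\) is generated by a computable weight system. Moreover, some single-path vector on a complete network belongs to \(\mathcal A\) but is generated by no computable weight system.*

**Proof.** By Proposition 4.1 and Lemmas 4.2, 5.1 and 5.2, the vector constructed from a quadrant instance is generated by a computable system if, and only if, a computable tiling exists. Apply (F1) for the first statement and (F2) for the second. □

Call a *list of cuts* any assignment of a set of inequalities (1) to each network. The list is *complete* if the routing vectors satisfying it are exactly those of \(\mathcal A\). Complete lists exist, since every binary vector can be excluded by its own inequality (1).

**Proposition 6.3.** *No complete list of cuts is decidable. If a list is complete for acyclic networks, then on these networks its members cannot be recognized in NP, and no polynomial-time algorithm separates binary vectors from it.*

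**Proof.** A network has finitely many inequalities (1). A decidable complete list would therefore decide membership in \(\mathcal A\), contrary to Proposition 6.1(a).

On acyclic networks, either of the other two properties would put the test \(u\notin\mathcal A\) in NP. Proposition 6.1(b) would then give \(\mathrm{NEXP}\subseteq\mathrm{coNP}\). This implies \(\mathrm{NP}\subseteq\mathrm{coNP}\), hence \(\mathrm{NP}=\mathrm{coNP}=\mathrm{NEXP}\), contradicting the nondeterministic time hierarchy theorem. □

One might finally hope that metrics with inverses behave better. When ties are allowed, they lead to undecidability even on the networks of Remark 3.1. Here we use the theorem of [9]: there is a finitely presented group \(\Gamma\) that has a total order invariant on both sides and an undecidable word problem.

**Proposition 6.4.** *It is undecidable whether a routing vector, with ties allowed, on an acyclic network with no path of three links is generated by weights in some totally ordered group.*

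**Proof.** Let \(W\) be a word in the generators of \(\Gamma\). Take a two-dimensional simplicial complex with fundamental group \(\Gamma\). Attach a triangulated cylinder with one end running along \(W\) and the other end a new cycle \(v_1v_2v_3\). Call the result \(K\); its fundamental group is still \(\Gamma\). Let \(\Delta=v_1v_2v_3\) be an additional triangle.

The network has a link from each vertex to each edge containing it, and from each edge to each triangle containing it, including \(\Delta\). Each vertex of a triangle is joined to that triangle by exactly two paths. Make every path a route, except for one of the two paths from \(v_1\) to \(\Delta\).

For weights in a group and an edge \(e=vv'\), put \(\eta_{vv'}=w_{(v,e)}w_{(v',e)}^{-1}\). Consider a triangle \(vv'v''\). If the two paths to it from \(v'\) are tied, and so are those from \(v''\), then the weights of the two paths from \(v\) differ by the left factor \(\eta_{vv'}\eta_{v'v''}\eta_{v''v}\). Those two ties can always be arranged by choosing the weights of the links entering the triangle.

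Weights generating our vector therefore have product \(\mathbf 1\) around every triangle of \(K\), but not around \(\Delta\). They define a homomorphism on \(\Gamma\) that does not kill \(W\), so \(W\ne1\).

Conversely, let \(W\ne1\). Choose \(\eta\) in \(\Gamma\) representing the identity homomorphism, and choose link weights as just described. Reverse the order of \(\Gamma\) if necessary, so that the prescribed path from \(v_1\) to \(\Delta\) is the better one. A leading integer coordinate equal to \(1\) on every link makes all weights positive. These weights generate the vector. □

## 7 Final remarks

We have shown that the transit, split and cycle inequalities cannot be extended to a decidable description of the routings generated by strictly isotone metrics. By the proof of Proposition 3.2, every routing outside \(\mathcal A\) has a finite refutation that uses only prolongation, cancellation, transitivity and case distinctions. By Proposition 6.1(a), no computable function of the network size bounds the length of the words that such a refutation needs. For commutative metrics this difficulty disappears, because Proposition 2.1 reduces the question to the linear program of [1].

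Our model requires strict isotonicity for all weights. It therefore excludes bottleneck metrics and metrics in which long walks overflow to a common infinite value. The reduction also uses an unbounded number of destinations. We leave open the complexity when routes to only a fixed number of destinations are prescribed, and the case of single-path routings with weights in an ordered group.
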